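\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\II}{\mathcal I}\newcommand{\CX}{\mathcal X}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}\newcommand{\bj}{\mathbf j}\newcommand{\bc}{\mathbf c}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}
\title{Sparse moment--SOS hierarchies without running intersection:\\ generic rates, slow convergence, and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
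\maketitle

\begin{abstract}
This paper asks how fast the correlative sparse moment--SOS hierarchy approaches its limit when the cliques lack the running-intersection property. On every such clique family, the bounds can converge to the true minimum more slowly than any prescribed sequence, and convergence to the true minimum is undecidable. For a three-variable problem with quadratic constraints, the gap at order $r$ is $1/(2\log_2\log_2r+O(1))$. For a five-variable problem with rational coefficients, the limit is not a computable number. In the positive direction, sparse pseudo-moments on any clique family are close to the moments of exactly consistent local measures that violate the constraints by $O(r^{-1/(s+1)})$, where $s$ is the largest overlap of two cliques. This exponent is optimal for every $s$. It yields a polynomial rate for almost every uniform relaxation of the constraints.
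\end{abstract}

\section{Introduction}
Let $\bx=(x_1,\ldots,x_n)$, and let $\II=(I_1,\ldots,I_m)$ be a family of subsets, called cliques, that covers $[n]=\{1,\ldots,n\}$. A \emph{problem on $\II$} has the form
\begin{equation}\tag{POP}\label{eq:POP}
 f_{\min}=\min_{\bx\in\CX}\sum_{a=1}^mf_a(\bx_{I_a}),\qquad
 \CX=\{\bx\in[0,1]^n:g_{aj}(\bx_{I_a})\ge0,\ h_{aj}(\bx_{I_a})=0\ \forall a,j\},
\end{equation}
with polynomial data and $\CX\ne\varnothing$. The correlative sparse moment--sum-of-squares (SOS) hierarchy uses one moment matrix per clique. It produces nondecreasing lower bounds $p_r\le f_{\min}$.

The family has the \emph{running-intersection property} if, in some ordering, each set $I_a\cap\bigcup_{b<a}I_b$ with $a>1$ lies in one earlier clique. Under this hypothesis, Tran and Toh~\cite{tt} obtain polynomial convergence rates by gluing local measures along a clique tree. Their Example~3.4 shows that gluing can fail on a cycle.

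On a cyclic family the bounds $p_r$ remain valid and still have a limit. They can also be much cheaper than the bounds from a chordal extension. One might expect cycles to affect only the value of the limit, with the speed governed by approximation inside each clique. This is true for the preordering on the hypercube. The kernel measures of~\cite[Lemma~4.1]{tt} have matching marginals on any family, so the limit is approached at rate $O(r^{-2})$. We ask whether a rate survives in the presence of constraints.

Consider the following problem on the triangle $\{1,2\},\{2,3\},\{1,3\}$:
\begin{equation}\label{eq:example}
 \min_{\bx\in[0,1]^3}\ x_1-x_2\quad\text{subject to}\quad
 (1-x_1)^2+x_2^2\le1,\quad (x_2-x_3)(x_2-x_3-1)=0,\quad x_3=x_1.
\end{equation}
Its dense hierarchy is exact at order two. Its sparse hierarchy converges to the true minimum, but
\begin{equation}\label{eq:loglog}
 f_{\min}-p_r=\frac1{2\log_2\log_2r+O(1)}.
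\end{equation}
At order $r=10^{100}$ the gap still exceeds $1/22$.

\subsection{Related work}
The sparse hierarchy is due to Waki et al.~\cite{waki}, and its convergence under running intersection to Lasserre~\cite{lasserre}. The rates of Korda et al.~\cite{korda} and Tran and Toh~\cite{tt} use the same hypothesis. For the dense Archimedean hierarchy, Blomenhofer et al.~\cite{optimal} announced the universal rate $O((\log r)^4/r^2)$. Henrion et al.~\cite{henrion} exhibit dense problems whose order of exactness grows with a parameter. In our slow examples the problem is fixed while $r$ grows.

Vorob'ev~\cite{vorobev} characterized the families on which consistent marginals always extend to a joint measure. Nie et al.~\cite[Example~3.4]{nie} give a problem on the triangle whose sparse bounds stay below the minimum. These results concern the value of the limit. That limit is the local marginal relaxation used for graphical models. Bauermeister et al.~\cite{bauermeister} and Kenis et al.~\cite{kenis} prove polynomial rates for approximations of this relaxation when the variables are coupled only through the objective. Coupling through constraints is what causes the behavior found here.

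Vargas~\cite{vargas} proved that deciding \emph{finite} convergence of the dense hierarchy is NP-hard. Our undecidability result concerns \emph{asymptotic} convergence, which is automatic in the dense and chordal cases. Cs\'oka~\cite{csoka} proves undecidability for local statistics of sparse graphs, and Gayral and Hoyrup~\cite{gayral} give computability upper bounds for optimization over invariant measures.

We use several existing ideas. The treatment of approximately normalized SOS kernels follows~\cite[Lemma~4.3]{tt}, and Lemma~\ref{lem:hoffman} is a version of Hoffman's bound~\cite{hoffman}. Lemma~\ref{lem:transfer} uses a continuous analogue of the modular constructions of Atserias and Kolaitis~\cite{atserias}. Interleaving two Liouville numbers is a device from dynamics; see Yoccoz~\cite{yoccoz}. Simulation of counter machines by one-dimensional piecewise maps goes back to Kurganskyy et al.~\cite{kurganskyy}. Pr\r{u}\v{s}a and Werner~\cite{prusa} encode finite linear systems by local marginal constraints.

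\subsection{Contributions}
All results hold for both the sparse quadratic module and the sparse preordering.

\paragraph{Running intersection is necessary for a rate.}
With running intersection, every problem satisfies $f_{\min}-p_r=O(r^{-c})$ for some $c>0$~\cite[Theorem~5.3]{tt}. Our main result is a converse.

\begin{theorem}\label{thm:main}
Let $\II$ be any clique family without the running-intersection property.
\begin{enumerate}
\item[(i)] Some problem on $\II$ with rational coefficients satisfies $p_r\to f_{\min}$ and
$f_{\min}-p_r\ge1/(2\log_2\log_2r+O(1))$.
\item[(ii)] For every sequence $\varepsilon_r\to0$, some problem on $\II$ with real coefficients satisfies $p_r\to f_{\min}$ and $f_{\min}-p_r\ge\varepsilon_r$ for all large $r$.
\item[(iii)] No algorithm decides, for problems on $\II$ with rational coefficients, whether $p_r\to f_{\min}$.
\end{enumerate}
\end{theorem}

\paragraph{A noncomputable limit.}
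On two triangles sharing a variable, Theorem~\ref{thm:specker} gives one rational problem for which $\lim_rp_r$ is not computable. Hence no computable sequence tending to zero bounds the distance from $p_r$ to its limit.

\paragraph{An optimal substitute for gluing.}
Let $s\ge1$ bound $|I_a\cap I_b|$ for $a\ne b$. Theorem~\ref{thm:repair} approximates every sparse pseudo-moment sequence by exactly consistent local measures. Both the moment error and the constraint violation are $O(r^{-1/(s+1)})$. Theorem~\ref{thm:sharp} shows that this order of violation is optimal for every $s$. By Corollary~\ref{cor:generic}, if all constraints are relaxed by $t$, then for almost every $t\in[0,1]$ the bounds approach their limit at rate $O(r^{-1/(s+1)})$. No \L{}ojasiewicz exponent appears.

\begin{table}[ht]
\centering\small
\caption{The sparse hierarchy with and without running intersection.}
\begin{tabular}{@{}lll@{}}
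\toprule
 & With running intersection & Without it\\
\midrule
Convergence to $f_{\min}$ & always & undecidable\\
Worst rate among convergent problems & polynomial~\cite{korda,tt} & arbitrarily slow\\
Rate to the limit, almost every relaxation & polynomial~\cite{korda,tt} & $O(r^{-1/(s+1)})$\\
Limit for rational data & algebraic & noncomputable on some families\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:repair} proves the upper bounds. Sections~\ref{sec:slow} and~\ref{sec:undecidable} treat slow convergence and computability. Section~\ref{sec:sharp} proves optimality of the exponent. The appendix contains two auxiliary constructions.

\section{Preliminaries}\label{sec:prelim}
\subsection{The sparse hierarchy on an arbitrary family}
Put $w=\max_a|I_a|$, and let $\norm p_1$ be the sum of the absolute values of the monomial coefficients of $p$. As in~\cite{tt}, the generators of clique $a$ are the $g_{aj}$ and the box polynomials $x_i(1-x_i)$, $i\in I_a$. A \emph{sparse pseudo-moment functional of order $r$} is a linear functional $\ell$ on $\sum_a\R[\bx_{I_a}]_{2r}$ such that
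\[
 \ell(1)=1,\qquad \ell(\sigma g)\ge0,\qquad \ell(ph_{aj})=0.
\]
Here $\sigma,p\in\R[\bx_{I_a}]$, $\sigma$ is SOS, and the products have degree at most $2r$. For the quadratic module, $g$ is $1$ or a generator of clique $a$. For the preordering, $g$ is any product of these generators. The bound $p_r$ is the minimum of $\ell(\sum_af_a)$.

For $|\alpha|\le2k$, the polynomials $1\pm\bx^\alpha$ have certificates of degree at most $2k$ in the box quadratic module~\cite[proof of Lemma~A.1]{tt}. Thus, within one clique,
\begin{equation}\label{eq:evaluation}
 |\ell(U\bx^\alpha)|\le\ell(U)\qquad(U\text{ SOS},\ |\alpha|\le2k,\ \deg U+2k\le2r).
\end{equation}

\subsection{Consistent families of measures}
For $t\ge0$, define the relaxed local sets
\[
 K_a(t)=\{\bx\in[0,1]^{I_a}:g_{aj}(\bx)\ge-t,\ |h_{aj}(\bx)|\le t\ \forall j\}.
\]
A family of probability measures $\mu_a$ on $[0,1]^{I_a}$ is \emph{$N$-consistent} if, for all $a,b$, the marginals of $\mu_a$ and $\mu_b$ on $I_a\cap I_b$ have the same moments through degree $N$. It is \emph{consistent} if these marginals are equal, which is equivalent to $N$-consistency for every $N$. Its \emph{cost} is $\sum_a\int f_a\,d\mu_a$.

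Let $v(t)$ be the least cost of a consistent family supported on the sets $K_a(t)$. Let $v_N$ be the least cost of an $N$-consistent family supported on the sets $K_a(0)$. The moments of a $2r$-consistent family on these sets are feasible at order $r$, so
\begin{equation}\label{eq:chain}
 p_r\le v_{2r}\le v(0)\le f_{\min}.
\end{equation}
The function $v$ is bounded and nonincreasing. Taking weak limits of optimal families shows that $v(t)\to v(0)$ as $t\downarrow0$.

\subsection{Univariate polynomials}
We use three classical facts; see~\cite{borwein}. Let $T_N$ be the Chebyshev polynomial, and let $\deg p\le N$.
\begin{itemize}
\item \emph{Chebyshev.} If $|p|\le1$ on $[-1,1]$, then $|p(x)|\le|T_N(x)|\le(2|x|)^N$ for $|x|\ge1$.
\item \emph{Markov.} On $[0,1]$ we have $|p'|\le N^2\osc_{[0,1]}p$, where $\osc=\max-\min$.
\item \emph{Markov--Luk\'acs.} If $N$ is even and $p\ge0$ on $[0,1]$, then $p=\sigma+x(1-x)\sigma'$ with $\sigma,\sigma'$ SOS and both terms of degree at most $N$.
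\end{itemize}

\section{Repairing consistency and generic convergence rates}\label{sec:repair}
We round a pseudo-moment functional to weights on a grid and then make these weights exactly consistent. The second step can amplify errors exponentially in the number of separator grid points. We therefore need a kernel with exponentially small tails.

\subsection{An SOS partition of unity and a polyhedral estimate}
\begin{lemma}\label{lem:partition}
Let $M\ge4$ be an integer and $D\ge2$ an even integer. Put $\tau=\pi/M$ and $\eta=9Me^{-D\tau/2}$. There are univariate SOS polynomials $\sigma_1,\ldots,\sigma_M$ of degree at most $D$ and points $c_j\in[0,1]$ with the following properties. For $\Lambda=\sum_j\sigma_j$, the polynomial $\Lambda-1$ is a square, and on $[0,1]$,
\[
 \Lambda\le1+\eta,\qquad (x-c_j)^2\sigma_j\le9\tau^2\sigma_j+\eta.
\]
\end{lemma}
\begin{proof}
Let $H(\theta)=T_{D/2}(1+\cos\theta-\cos\tau)^2$. For $\tau\le|\theta|\le\pi$ we have $H\le1$. For $|\theta|\le\tau/2$, the argument of $T_{D/2}$ is at least $1+\tau^2/4$. The bounds $T_j(1+u)\ge\frac12(1+\sqrt{2u})^j$ and $1+\tau/\sqrt2\ge e^{\tau/2}$ then give $H\ge\frac14e^{D\tau/2}$. Normalize $H$ to have integral one over $[-\pi,\pi]$. Its mass outside $[-\tau,\tau]$ is then at most $8Me^{-D\tau/2}$.

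Divide $[0,\pi]$ into intervals $A_1,\ldots,A_M$ of length $\tau$. With $x(\theta)=(1+3\cos\theta)/2$, define
\[
 \varphi_j(x(\theta))=\int_{A_j\cup(-A_j)}H(\theta-\theta')\,d\theta'.
\]
The right side is an even trigonometric polynomial, so $\varphi_j$ is a polynomial of degree at most $D$. Moreover, $\sum_j\varphi_j=1$ and $0\le\varphi_j\le1$ on $[-1,2]$. Chebyshev's inequality, in the variable $(2x-1)/3$, shows that
\[
 \sigma_j=\varphi_j+(2/3)^D(2x-1)^D
\]
is nonnegative on $\R$, hence SOS. Since $(2/3)^D\le e^{-D\tau/2}$, the assertions about $\Lambda$ follow.

Choose $\theta_j\in A_j$, and let $c_j$ be the point of $[0,1]$ nearest to $x(\theta_j)$. Suppose that $\theta\in[0,\pi]$, $x=x(\theta)\in[0,1]$, and $|x-c_j|>3\tau$. Then $|\theta-\theta_j|>2\tau$, so $\theta$ has distance more than $\tau$ from $A_j\cup(-A_j)$ on the circle. Hence $\sigma_j(x)\le\eta$, which proves the last inequality.
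\end{proof}

\begin{lemma}\label{lem:hoffman}
Let $A$ have $\varrho$ rows, entries in $\{0,\pm1\}$, and at most $m$ nonzero entries per column. For every $\bz\ge0$ there is $\bz'$ with $0\le\bz'\le\bz$, $A\bz'=0$, and
$\norm{\bz-\bz'}_1\le\varrho\,m^{\varrho/2}\norm{A\bz}_1$.
\end{lemma}
\begin{proof}
The polyhedron $\{\bu\ge0:A\bu=A\bz\}$ is pointed. Thus $\bz=\bu+\bz'$, where $\bu$ is a convex combination of its vertices, $\bz'\ge0$, and $A\bz'=0$. By Hadamard's inequality, every minor of $A$ is at most $m^{\varrho/2}$ in absolute value. A vertex has at most $\varrho$ nonzero coordinates, and Cramer's rule bounds each by $m^{\varrho/2}\norm{A\bz}_1$.
\end{proof}

\subsection{The main approximation theorem}
\begin{theorem}\label{thm:repair}
Suppose all $f_a,g_{aj},h_{aj}$ have degree at most $k$, where $k\ge1$, and coefficient norm at most $G$. There are $C$ and $r_0$, depending only on $\II,k,G$, with the following property. Let $r\ge r_0$ and $t_r=Cr^{-1/(s+1)}$. For every sparse pseudo-moment functional $\ell$ of order $r$, there is a consistent family supported on the sets $K_a(t_r)$ such that
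\[
 \left|\ell(\bx^\alpha)-\int\bx^\alpha\,d\mu_a\right|\le t_r\qquad(\supp\alpha\subseteq I_a,\ |\alpha|\le k).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:partition} with $D=2\lfloor(r-k)/w\rfloor$ and $M=\lfloor cr^{1/(s+1)}\rfloor$, where $c>0$ is chosen below. Then $wD+2k\le2r$. For large $r$ we have $(1+\eta)^w\le2$ and
\begin{equation}\label{eq:eta}
 \eta\le9M\exp\bigl(-M^s/(wc^{s+1})\bigr).
\end{equation}
For $S\subseteq I_a$ and $\bj\in[M]^S$, put
\[
 \sigma_\bj=\prod_{i\in S}\sigma_{j_i}(x_i),\qquad \bc_\bj=(c_{j_i})_{i\in S},\qquad z_S(\bj)=\ell(\sigma_\bj)\ge0.
\]
The weight $z_S(\bj)$ does not depend on the clique containing $S$. We write $z_a=z_{I_a}$.

\emph{Approximate consistency.} Let $i\in I_a$, and let $U\in\R[\bx_{I_a}]$ be SOS of degree at most $(w-1)D$. By the Markov--Luk\'acs theorem,
\begin{equation}\label{eq:insert}
 \ell(UP(x_i))\ge0\qquad(P\ge0\text{ on }[0,1],\ \deg P\le D+2).
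\end{equation}
Apply this with $P=\Lambda-1$ and $P=1+\eta-\Lambda$, one coordinate at a time. The $S$-marginal of $z_a$ then lies between $z_S$ and $(1+\eta)^wz_S$. In the same way, each $z_S$ has total mass in $[1,(1+\eta)^w]$.

\emph{Localization.} Call $\bj\in[M]^{I_a}$ \emph{heavy} if $z_a(\bj)\ge\eta/\tau^2$. The other indices have total weight at most $M^{w+2}\eta$. For heavy $\bj$, inequality~\eqref{eq:insert} and Lemma~\ref{lem:partition} give
\[
 \ell\bigl(\sigma_\bj(x_i-c_{j_i})^2\bigr)\le9\tau^2z_a(\bj)+2\eta\le16\tau^2z_a(\bj).
\]
The difference $\bx^\alpha-\bc_\bj^\alpha$ telescopes into $|\alpha|$ terms of the form $(x_i-c_{j_i})\bx^\beta\bc_\bj^\gamma$. Cauchy--Schwarz for $\ell(\sigma_\bj\,\cdot)$ and~\eqref{eq:evaluation} therefore yield
\begin{equation}\label{eq:local}
 |\ell(\sigma_\bj p)-z_a(\bj)p(\bc_\bj)|\le4k\tau\norm p_1z_a(\bj)\qquad(p\in\R[\bx_{I_a}]_k).
\end{equation}
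Taking $p$ to be a constraint polynomial shows that $\bc_\bj\in K_a(4kG\tau)$.

\emph{Exact consistency.} Let $\bz$ collect the heavy weights of all cliques. Let $A$ compute the differences of their marginals on each $I_a\cap I_b$, including the empty intersections. This matrix satisfies the hypotheses of Lemma~\ref{lem:hoffman} with $\varrho\le m^2M^s$, and $\norm{A\bz}_1=O(M^{w+2}\eta)$. We obtain $0\le\bz'\le\bz$ with $A\bz'=0$ and $\norm{\bz-\bz'}_1\le e^{C_1M^s}\eta$, where $C_1$ depends only on $\II$.

By~\eqref{eq:eta}, a small enough $c$ makes both $e^{C_1M^s}\eta$ and $M^{w+2}\eta$ at most $\tau$. The arrays $z'_a$ then have a common mass $Z=1+O(\tau)$. The measures
\[
 \mu_a=Z^{-1}\sum_{\bj\text{ heavy}}z'_a(\bj)\,\delta_{\bc_\bj}
\]
form a consistent family supported on the sets $K_a(4kG\tau)$.

\emph{Moments.} The polynomial $U=\prod_{i\in I_a}\Lambda(x_i)-1$ is SOS, with $\ell(U)=O(\eta)$, and
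\[
 \ell(\bx^\alpha)=\sum_{\bj\in[M]^{I_a}}\ell(\sigma_\bj\bx^\alpha)-\ell(U\bx^\alpha).
\]
Use~\eqref{eq:local} for the heavy terms and~\eqref{eq:evaluation} for all other terms. This gives $\ell(\bx^\alpha)=\int\bx^\alpha d\mu_a+O(\tau)$. Finally, $\tau=O(r^{-1/(s+1)})$.
\end{proof}

\subsection{Convergence rates}
\begin{corollary}\label{cor:generic}
Fix a problem on an arbitrary clique family.
\begin{enumerate}
\item[(a)] We have $v(t_r)-O(t_r)\le p_r\le v(0)$. In particular, $p_r\to v(0)$.
\item[(b)] Let $p_r(t)$ be the bound for the constraints $g_{aj}+t\ge0$ and $t\pm h_{aj}\ge0$. For Lebesgue-almost every $t\in[0,1]$, we have $v(t)-p_r(t)=O(r^{-1/(s+1)})$.
\item[(c)] Suppose there are no equalities, and the $g_{aj}$ are concave and strictly positive at a common point of $[0,1]^n$. Then $v(0)-p_r=O(r^{-1/(s+1)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part~(a) follows from Theorem~\ref{thm:repair} and~\eqref{eq:chain}. Applied to the relaxed problem, with $G+1$ in place of $G$, it gives
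\[
 0\le v(t)-p_r(t)\le v(t)-v(t+t_r)+O(t_r).
\]
The monotone function $v$ has a finite derivative almost everywhere, which proves~(b).

For~(c), let $g_{aj}(\bx^\circ)\ge\gamma>0$ for all $a,j$, and put $\lambda=t/\gamma\le1$. The map $\bx\mapsto(1-\lambda)\bx+\lambda\bx^\circ$ sends $K_a(t)$ into $K_a(0)$. It acts coordinatewise, so it preserves consistency. Hence $v(0)\le v(t)+O(t)$.
\end{proof}

\section{Slow convergence on every cyclic family}\label{sec:slow}
We first show that it is enough to work on a triangle. We then prove parts~(i) and~(ii) of Theorem~\ref{thm:main}.

\subsection{Reduction to a triangle}
A \emph{triangle problem} has the cliques $\{1,2\},\{2,3\},\{1,3\}$, an objective $f(x_1,x_2)$, and the constraints
\[
 (x_1,x_2)\in R,\qquad\prod_{d\in\Delta}(x_2-x_3-d)=0,\qquad x_3=x_1.
\]
Here $R\subseteq[0,1]^2$ is a basic closed semialgebraic set, and $\Delta$ is $\{0\}$ or $\{0,1\}$. A \emph{circulation} on $R$ is a positive measure on $R$ whose two marginals agree. For $\Delta=\{0\}$, consistent families correspond to circulations of mass one.

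\begin{lemma}\label{lem:transfer}
Let $\II$ lack the running-intersection property. From a triangle problem with values $f_{\min}$, $v(0)$, and $v_N$, one can construct a problem on $\II$ with the same $f_{\min}$ and $v(0)$ whose bounds satisfy $p_r\le v_{2r+n}$. The construction is effective and preserves rational coefficients.
\end{lemma}
\begin{proof}
Join two indices when they lie in a common clique. By Beeri et al.~\cite{beeri}, running intersection holds if and only if this graph is chordal and every set of pairwise adjacent vertices lies in some $I_a$. Thus there is a set $W$ that is either a chordless cycle of length at least four, or a minimal set of pairwise adjacent vertices contained in no $I_a$. Relabel so that $W=[l]$, in cyclic order in the first case. The \emph{faces} of $W$ are the edges of the cycle in the first case, and the sets $W\setminus\{i\}$ in the second.

Every set $I_a\cap W$ lies in a face, and every face equals some $I_a\cap W$. We assign the data of each face to one such clique. A consistent family on $\II$ then restricts to one on the faces. Conversely, an $N$-consistent family on the faces gives one on $\II$ by taking marginals and setting the variables outside $W$ to zero. It therefore suffices to work with the faces.

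Suppose the faces form a cycle, which includes the second case with $l=3$. Replace $x_3=x_1$ by the equations $x_3=x_4,\ldots,x_l=x_1$. Using the diagonal measure $\mu_{13}$ on each of these edges proves the lemma in this case.

It remains to treat the faces $W\setminus\{i\}$ with $l\ge4$. Put $\Sigma=x_3+\cdots+x_l$, and let $z\in[-1,2)$ be the unique number with $\Sigma-z/3\in\Z$. It plays the role of the third variable. Assign $f$ and the constraint $(x_1,x_2)\in R$ to $W\setminus\{l\}$. On $W\setminus\{1\}$ and $W\setminus\{2\}$, respectively, impose
\[
 \prod_{d\in\Delta}\prod_{j=0}^{l}\Bigl(\Sigma-\frac{x_2-d}3-j\Bigr)=0,\qquad
 \prod_{j=0}^{l}\Bigl(\Sigma-\frac{x_1}3-j\Bigr)=0.
\]
These equations say that $x_2-z\in\Delta$ and $z=x_1$, so $f_{\min}$ is unchanged. In a consistent family, the laws of $(x_1,x_2)$, $(x_2,z)$, and $(x_1,z)$ on these three faces form a consistent triangle family of the same cost.

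Conversely, take a $(2r+n)$-consistent triangle family $(\mu_{12},\mu_{23},\mu_{13})$. For $z\in[0,1]$, let $\lambda_z$ be the law of $(x_3,\ldots,x_l)$ when $x_3,\ldots,x_{l-1}$ are independent and uniform on $[0,1)$ and $x_l\in[0,1)$ is determined by $\Sigma\equiv z/3\pmod1$. Under $\lambda_z$, any $l-3$ of these variables are independent and uniform.

On $W\setminus\{1\}$, draw $(x_2,z)$ from $\mu_{23}$ and then draw $(x_3,\ldots,x_l)$ from $\lambda_z$. On $W\setminus\{2\}$, do the same with $\mu_{13}$. On each remaining face, use the product of $\mu_{12}$ with uniform measures. The moments through degree $2r$ agree on every intersection that omits one of $x_3,\ldots,x_l$.

The only other intersection is $\{3,\ldots,l\}$. There, $\int\bx^\alpha d\lambda_z$ is the cyclic convolution of $l-2$ monomials, evaluated at $z/3$. For polynomials $P,Q$ and $u\in[0,1)$, the cyclic convolution
\[
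 \int_0^uP(y)Q(u-y)\,dy+\int_u^1P(y)Q(u-y+1)\,dy
\]
is a polynomial of degree at most $\deg P+\deg Q+1$. So $\int\bx^\alpha d\lambda_z$ is a polynomial in $z$ of degree at most $|\alpha|+n$, and the new family is $2r$-consistent. It has the same cost, and it is consistent if the triangle family is.
\end{proof}

\subsection{A doubly logarithmic rate}
The feasible set of~\eqref{eq:example} is the diagonal of the cube, so $f_{\min}=0$. Put $e=x_2-x_1$ and $g=1-(1-x_1)^2-x_2^2$. The congruence
\[
 -e\equiv e^2g+2(ex_1)^2\pmod{e(e-1)}
\]
shows that the dense hierarchy is exact at order two.

The first constraint reads $x_2\le\Phi(x_1)$, where $\Phi(x)=\sqrt{x(2-x)}$. On $[0,1]$, the map $\Phi$ is increasing and
\begin{equation}\label{eq:Phi}
 \sqrt x\le\Phi(x)\le\sqrt{2x},\qquad\tfrac12(1-x)^2\le1-\Phi(x)\le(1-x)^2.
\end{equation}
Think of mass moving around the triangle. A jump from $x_2=1$ to $x_3=0$ lowers the cost, but mass cannot return from $0$ to $1$. Polynomials of degree $N$ barely distinguish $0$ from $N^{-3}$, or $1$ from $1-N^{-3}$. Between these two nearby points, the return takes about $2\log_2\log_2N$ steps.

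\begin{theorem}\label{thm:loglog}
Problem~\eqref{eq:example} satisfies~\eqref{eq:loglog}. Moreover, for $N\ge3$,
\begin{equation}\label{eq:explicit}
 v_N\le-\frac1{\kappa L+1},\qquad\kappa=\frac N{N-2},\qquad L=2\lceil\log_2\log_2N^3\rceil.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Lower bound on the gap.} Put $\xi=N^{-3}$ and $B=[\xi,1-\xi]$. For $\deg p\le N$, Markov's inequality gives $\osc_{[0,1]}p\le\osc_Bp+(2/N)\osc_{[0,1]}p$. Hence
\[
 |p(1)-p(0)|\le2\kappa\max_B|p|.
\]
By the Hahn--Banach theorem, $p\mapsto p(1)-p(0)$ is represented by a signed measure on $B$ of mass zero and total variation at most $2\kappa$. Add the same point mass to its positive and negative parts. This gives probability measures $\alpha,\beta$ on $B$ such that
\begin{equation}\label{eq:match}
 \beta-\alpha\quad\text{and}\quad\kappa^{-1}(\delta_1-\delta_0)\quad\text{have the same moments through degree }N.
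\end{equation}

Let $u_0=\xi$ and $u_{j+1}=\Phi(u_j)$. By~\eqref{eq:Phi}, $u_{L/2}\ge1/2$ and $u_L\ge1-\xi$. Put $U=\sum_{j=1}^{L-1}\delta_{u_j}$, and let $\operatorname{diag}\nu$ be the image of $\nu$ under $x\mapsto(x,x)$. Define
\begin{align*}
 \mu_{12}&=\alpha\otimes\delta_{u_1}+\sum_{j=1}^{L-2}\delta_{(u_j,u_{j+1})}+\delta_{u_{L-1}}\otimes\beta+\kappa^{-1}\delta_{(1,1)},\\
 \mu_{23}&=\operatorname{diag}(U+\beta)+\kappa^{-1}\delta_{(1,0)},\qquad
 \mu_{13}=\operatorname{diag}(U+\alpha+\kappa^{-1}\delta_1).
\end{align*}
These measures satisfy the local constraints and have mass $L+\kappa^{-1}$. Their marginals agree on $x_1$ and on $x_2$. By~\eqref{eq:match}, their moments in $x_3$ agree through degree $N$, and $\int(x_1-x_2)\,d\mu_{12}=-\kappa^{-1}$. Normalizing proves~\eqref{eq:explicit}.

\emph{Upper bound on the gap.} Take a consistent family supported on the sets $K_a(t)$, with $t>0$ small. Under $\mu_{23}$, either $|x_2-x_3|\le2t$ or $x_2-x_3\ge1-2t$. Call the second event a jump, and let $J$ be its probability. The cost is at least $-J-3t$.

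Let $c\in[3t,1]$. The event $\{x_3>c-t\}$ is disjoint from the jump event, and both imply $x_2>c-3t$. Also, $x_1>c$ implies $x_3>c-t$ under $\mu_{13}$. Consistency therefore gives $\mu_{12}(x_2>c-3t)\ge\mu_{12}(x_1>c)+J$. Consequently,
\[
 \mu_{12}(E_c)\ge J,\qquad E_c=\{x_1\le c,\ x_2>c-3t\}.
\]
On the support of $\mu_{12}$ we have $x_2\le\Phi(x_1)+\sqrt t$. So $E_c$ and $E_{c'}$ are disjoint there whenever $c'\ge\Phi(c)+4\sqrt t$.

Put $\theta_j=2^{-2^j}$, and let $j_*$ be the largest index with $\theta_{j_*}\ge\sqrt t$. By~\eqref{eq:Phi},
\[
 \Phi(16\theta_j)+4\sqrt t\le16\theta_{j-1}\quad(4\le j\le j_*),\qquad
 \Phi(1-4\theta_j)+4\sqrt t\le1-4\theta_{j+1}\quad(4\le j<j_*).
\]
The thresholds $c=16\theta_j$ and $c=1-4\theta_j$, for $4\le j\le j_*$, thus give $2(j_*-3)$ disjoint events. It follows that
\[
 v(t)\ge-\frac1{2\log_2\log_2(1/t)-O(1)}-3t.
\]
Corollary~\ref{cor:generic}(a), with $t_r=Cr^{-1/2}$, completes the proof.
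\end{proof}

For $N=2\cdot10^{100}$ we have $L=20$, which gives the numerical bound in the introduction. Theorem~\ref{thm:loglog} also gives $v(0)=0$. Lemma~\ref{lem:transfer} and Corollary~\ref{cor:generic}(a) now prove Theorem~\ref{thm:main}(i).

\subsection{Arbitrarily slow convergence}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Parametrize two disjoint intervals by $\phi_0(u)=u/3$ and $\phi_1(u)=1-u/3$, for $u\in[0,1]$. On both intervals, $f=x_1(1-x_1)$ equals the strictly increasing function $F(u)=u/3-u^2/9$. Let $\bar F=\int_0^1F$, and choose $x_*\in[0,1]$ with $x_*(1-x_*)=\bar F$. For $\theta_0,\theta_1\in(0,1)$, take $\Delta=\{0\}$ and
\[
 R=\{(x_*,x_*)\}\cup\bigcup_{i=0,1}\bigl\{(\phi_i(u),\phi_i(u')):u,u'\in[0,1],\ u'-u\in\{\theta_i,\theta_i-1\}\bigr\}.
\]
This set is basic closed by Lemma~\ref{lem:arcs}. Its only diagonal point is $(x_*,x_*)$, so $f_{\min}=\bar F$.

Suppose both angles are irrational. After the atom at $(x_*,x_*)$ is removed, a circulation splits into two measures whose marginals are invariant under irrational rotations. Each marginal is then a multiple of Lebesgue measure. Hence $v(0)=f_{\min}$.

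\emph{Claim.} For each rational $a\in(0,1)$ there is $\gamma(a)>0$ with the following property. For every $N$, there is a neighborhood of $a$ such that $v_N\le\bar F-\gamma(a)$ whenever one of the angles lies in it.

Let $q$ be the denominator of $a$, and let $\nu$ be uniform on $\{\xi+j/q:0\le j<q\}$. For small $\xi\in(0,1/q)$, the number $\gamma(a)=\frac14(\bar F-\int F\,d\nu)$ is positive. Let $\rho_\theta(u)$ be the fractional part of $u+\theta$, and put
\[
 \psi_j(u)=\rho_\theta(u)^j-u^j\qquad(1\le j\le N).
\]
These functions are bounded by one and have Lebesgue mean zero. Their Gram matrix in $L^2[0,1]$ is continuous in $\theta$. It is invertible at $\theta=a$, because a polynomial with $P(u+a)=P(u)$ on an interval is constant.

The measure $\nu$ is invariant under $\rho_a$ and avoids its discontinuity. Hence $\int\psi_j\,d\nu\to0$ as $\theta\to a$. There is therefore a linear combination $\chi$ of the $\psi_j$ with
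\[
 \int_0^1\chi\psi_j\,du=-\int\psi_j\,d\nu\quad(1\le j\le N),\qquad\norm\chi_\infty\to0\quad(\theta\to a).
\]
For $\theta$ close to $a$, the measure $\mu=\frac12\nu+\frac12(1+\chi)\,du$ is a probability measure. It annihilates every $\psi_j$, and $\int F\,d\mu\le\bar F-\gamma(a)$. If $\theta_i=\theta$, let $\mu_{12}$ be the image of $\mu$ under $u\mapsto(\phi_i(u),\phi_i(\rho_\theta(u)))$. Its marginals have the same moments through degree $N$. Diagonal measures on the other two cliques complete an $N$-consistent family. This proves the claim.

We now choose the angles. Enumerate the rationals as $b_1,b_2,\ldots$. Start with $r_1=1$, $U_{-1}=U_0=(0,1)$, and rationals $a_1,a_2\in(0,1)\setminus\{b_1,b_2\}$. At step $j\ge1$, make the following choices.
\begin{enumerate}
\item Choose $r_{j+1}>r_j$ such that $\varepsilon_r\le\gamma(a_{j+1})$ for all $r\ge r_{j+1}$.
\item Choose a closed interval $U_j\subseteq U_{j-2}$ that has $a_j$ in its interior and avoids $b_1,\ldots,b_j$. Take it inside the neighborhood of $a_j$ given by the claim for $N=2r_{j+1}+n$.
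\item Choose a rational $a_{j+2}\notin\{b_1,\ldots,b_{j+2}\}$ in the interior of $U_j$.
\end{enumerate}
Take $\theta_i\in\bigcap_{j\equiv i\ (\mathrm{mod}\ 2)}U_j$. Both angles are irrational. For $j\ge2$ and $r_j\le r<r_{j+1}$, we have $f_{\min}-v_{2r+n}\ge\gamma(a_j)\ge\varepsilon_r$. Lemma~\ref{lem:transfer} and Corollary~\ref{cor:generic}(a) finish the proof.
\end{proof}

\section{Undecidability and a noncomputable limit}\label{sec:undecidable}
Lemma~\ref{lem:machine} represents the runs of a two-counter machine as the paths, from a point $\omega_0$, of a piecewise rational relation $\to$. This relation acts on $\Omega=Q\times[0,1]$, where $Q$ is finite. We use one cycle to test whether a run stops, and two cycles to optimize over infinite runs.

\subsection{Convergence to the minimum is undecidable}
\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
It is undecidable whether a deterministic two-counter machine stops when started with empty counters~\cite{minsky}. Given such a machine, identify the components of $\Omega$ affinely with disjoint rational intervals in $[0,1/2]$. Let $R$ consist of the relation $\to$, the pairs $(\omega,1)$ with $\omega$ in a stopping state, and the three points
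\[
 (1,1),\qquad(1,\zeta),\qquad(\zeta,\omega_0).
\]
All of $R$ except $(1,\zeta)$ lies on finitely many graphs $\{P_e=0\}$ of rational functions, and these graphs do not depend on $\zeta$. Choose a rational $\zeta\in(1/2,1)$ such that $(1,\zeta)$ lies on none of them. Lemma~\ref{lem:arcs} computes a description of $R$.

Take $\Delta=\{0\}$ and $f=-\prod_eP_e^2$. Then $f$ is negative at $(1,\zeta)$ and zero on the rest of $R$, so $f_{\min}=0$.

If the machine stops, then $R$ contains the closed path $\omega_0,\ldots,1,\zeta,\omega_0$. The uniform measure on its steps is a circulation of negative cost, so $v(0)<0$.

Otherwise, let $A$ be the countable set of points reachable from $\zeta$ in $R$, including $\zeta$. It does not contain $1$, and no step leaves it. A circulation carries the same mass into $A$ as out of $A$, so it gives no mass to $(1,\zeta)$. Hence $v(0)=0$.

By Lemma~\ref{lem:transfer} and Corollary~\ref{cor:generic}(a), the resulting problem on $\II$ satisfies $p_r\to f_{\min}$ exactly when the machine never stops.
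\end{proof}

\subsection{A noncomputable limit in five variables}
\begin{theorem}\label{thm:specker}
On the cliques $\{1,2\},\{2,3\},\{1,3\},\{1,4\},\{4,5\},\{1,5\}$, there is a problem with rational coefficients and objective $x_1$ for which $\lim_rp_r$ is not computable.
\end{theorem}
\begin{proof}
There are two disjoint computably enumerable sets that no computable set separates~\cite{rogers}. Consider a machine that guesses the bits of a separating set one at a time, using a single branching instruction. After the $j$th guess, it runs both enumerations for $j$ steps and stops if any guess is refuted. This machine has infinite runs, and none of them is computable.

Apply Lemma~\ref{lem:machine}. Define $b:\Omega\to\{0,1\}$ to be $1$ on the state entered by the second alternative of the branching instruction, and $0$ elsewhere. Put
\[
 V=\min\Bigl\{\sum_{j\ge0}2^{-j-1}b(\omega_j):\omega_0\to\omega_1\to\cdots\text{ is an infinite path}\Bigr\}.
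\]
The minimum exists because the tree of paths is finitely branching. Every binary expansion of a computable number is computable, and a path can be computed from the bits $b(\omega_j)$. Hence $V$ is not computable.

Number the states $q=1,\ldots,|Q|$, and put $\lambda=1/(10|Q|)$. Embed two disjoint copies of $\Omega$ in $(0,1)$ by
\[
 \iota_0(q,u)=\lambda(3q+u),\qquad\iota_1(\omega)=1-\iota_0(\omega)+\lambda b(\omega).
\]
With $\omega,\omega'\in\Omega$ and $e\in\{0,1\}$, define
\begin{align*}
 R&=\{(\iota_e\omega,\iota_{1-e}\omega)\}\cup\{(1,1)\},\\
 R'&=\{(\iota_0\omega,\iota_e\omega'):\omega\to\omega'\}\cup\{(\iota_1\omega,\iota_e\omega_0)\}\cup\{(1,1)\}.
\end{align*}
Using Lemma~\ref{lem:arcs}, impose $(x_1,x_2)\in R$ and $(x_1,x_4)\in R'$. Also impose $x_2=x_3$, $x_3=x_1$, $x_4=x_5$, and $x_5=x_1$. The point $(1,\ldots,1)$ is feasible. A consistent family is a pair of circulations, on $R$ and on $R'$, with a common marginal $\mu$. It is a mixture of the family concentrated at $1$, which has cost $1$, and a family with $\mu(\{1\})=0$.

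Suppose $\mu(\{1\})=0$. The circulation on $R$ forces $\mu=\frac12(\iota_0)_\#\nu+\frac12(\iota_1)_\#\nu$ for a probability measure $\nu$ on $\Omega$. The cost is therefore $\frac12+\frac\lambda2\int b\,d\nu$.

Disintegrate the circulation on $R'$ over $\iota_0(\Omega)$, forgetting which copy contains the target. This gives a Markov kernel $P$ on $\Omega$ that follows $\to$ for $\nu$-almost every point. Equality of the marginals gives
\[
 \nu=\tfrac12\delta_{\omega_0}+\tfrac12\nu P,\qquad\text{hence}\qquad
 \nu=\sum_{j\ge0}2^{-j-1}\delta_{\omega_0}P^j.
\]
Each $\delta_{\omega_0}P^j$ is absolutely continuous with respect to $\nu$. So the Markov chain started at $\omega_0$ almost surely follows an infinite path, and $\int b\,d\nu\ge V$.

Conversely, a minimizing path gives $\nu=\sum_j2^{-j-1}\delta_{\omega_j}$. Divide the mass at $\iota_0\omega_j$ equally between the two copies of $\omega_{j+1}$. Divide the mass at $\iota_1\omega_j$ equally between the two copies of $\omega_0$. This is a circulation on $R'$ whose marginal is also that of a circulation on $R$. Thus $\lim_rp_r=v(0)=(1+\lambda V)/2$, which is not computable.
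\end{proof}

Each $p_r$ in Theorem~\ref{thm:specker} can be computed by quantifier elimination. A computable sequence tending to zero that bounded $v(0)-p_r$ would make $v(0)$ computable, so no such sequence exists.

\section{Optimality of the exponent}\label{sec:sharp}
The proof of Theorem~\ref{thm:repair} balances a kernel tail of size $e^{-cr/M}$ against an amplification of size $e^{CM^s}$. We show that this amplification occurs. We build a counter with about $q^s$ states, along which the mass is repeatedly halved. The last state has no feasible successor, but its mass is too small to be detected in degree much less than $q^{s+1}$.

\begin{theorem}\label{thm:sharp}
For every $s\ge1$, there are a clique family with overlaps of size at most $s$ and constants $c,G>0$ with the following property. For each large $r$, some problem on this family, with degrees at most two and coefficient norms at most $G$, satisfies
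\[
 p_r\le\tfrac12,\qquad v\bigl(cr^{-1/(s+1)}\bigr)\ge\tfrac{11}{20}.
\]
In particular, $t_r$ in Theorem~\ref{thm:repair} cannot be replaced by $o(r^{-1/(s+1)})$.
\end{theorem}
\begin{proof}
Put $q=\lceil(40r)^{1/(s+1)}\rceil$ and $d=1/q$. Constants in $O(\cdot)$ depend only on $s$.

\emph{The relations.} A point $\bx\in[0,1]^s$ is a \emph{counter state} if $x_1=(2e+u_1)/10$, with \emph{label} $e\in\{0,1\}$ and $u_1\in[0,1]$. Its \emph{digits} are $u_1$ and $u_j=x_j$ for $j\ge2$. A digit is \emph{low} if it is at most $1-d$, and \emph{full} if it equals $1$. A point is a \emph{buffer state} if $x_1$ lies in
\[
 B=[0.6,\,0.8-d]\cup[0.8+d,\,1].
\]
We define relations $R_0,\ldots,R_{s+1}$ by listing their moves. Whatever is not mentioned is unchanged. Every relation allows a buffer state to stay in place.
\begin{itemize}
\item $R_0$ changes the label.
\item $R_1$ adds $d$ to $u_1$ if the label is $0$ and $u_1$ is low. It sets $u_1=0$ if the label is $1$ or $u_1$ is full. In both cases the new label is arbitrary.
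\item For $2\le i\le s$, the relation $R_i$ allows a \emph{carry}: if $u_1,\ldots,u_{i-1}$ are full and $u_i$ is low, set the former to $0$ and add $d$ to $u_i$. It also allows the reverse of a carry. A counter state may stay in place if some $u_j$ with $j<i$ is low, or if $u_i$ is full.
\item $R_{s+1}$ lets a counter state stay in place if some digit is low. It sets $x_1=0.8$ if all digits are full. From a buffer state, it may move $x_1$ to any point of $B\cup\{0.1,0.3\}$.
\end{itemize}
Each $R_i$ is a union of $O(1)$ polytopes, described by $O(1)$ affine inequalities with bounded coefficients. It changes only the coordinates in $S_i$, where $S_i=[i]$ for $2\le i\le s$ and $S_i=\{1\}$ otherwise.

\emph{The problem.} For each $i$, let $\by^i$ and $\bz^i$ be vectors of length $s$ whose coordinates in $S_i$ are new variables and whose other coordinates are the variables $x_j$ themselves. On the cliques $(\bx,\by^i)$, $(\by^i,\bz^i)$, and $(\bz^i,\bx)$, respectively, impose
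\[
 (\bx,\by^i)\in R_i,\qquad\by^i=\bz^i,\qquad\bz^i=\bx.
\]
To express the first condition, add to its clique one private variable $\beta_P\in[0,1]$ for each polytope $P$. Impose $\sum_P\beta_P=1$, and $\beta_Pg\ge0$ for each affine inequality $g\ge0$ of $P$. Any two cliques share at most $s$ variables. The objective is $x_1$, and buffer states give feasible points.

\emph{The value $v(t)$.} Take a consistent family on the sets $K_a(t)$, with $t\le c'd$ and $c'$ small. Let $\mu$ be the law of $\bx$. At each support point, some $\beta_P$ is bounded below by a positive constant. Following supports around the $i$th triangle of cliques therefore gives the following fact. For every $\bx\in\supp\mu$, there is $\bx'\in\supp\mu$ such that $(\bx,\bx')$ satisfies the inequalities of one polytope of $R_i$ up to $O(t)$, and $x'_j=x_j$ \emph{exactly} for $j\notin S_i$.

By $R_0$, every support point is within $O(t)$ of a counter state or a buffer state. Suppose points of the first kind exist, and define their labels and digits by the same formulas. By compactness, one of them maximizes $(u_s,\ldots,u_1)$ lexicographically.

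Apply $R_0$ to this point if its label is $1$, and then apply $R_1$. An increment would raise $u_1$ by $d-O(t)>0$ and keep the other digits, contradicting maximality. Hence $u_1\ge1-O(t)$.

Next let $2\le i\le s$, suppose $u_1,\ldots,u_{i-1}\ge1-O(t)$, and apply $R_i$ to the maximal point. A carry contradicts maximality, a reverse carry requires $u_1=O(t)$, and no earlier digit is within $O(t)$ of being low. Hence $u_i\ge1-O(t)$. By induction this holds for all digits.

Now $R_{s+1}$ gives a support point with $x_1=0.8+O(t)$, which is of neither kind. So all support points are near buffer states. This gives $v(t)\ge0.6-O(t)\ge11/20$.

\emph{The bound $p_r$.} List the tuples $(u_s,\ldots,u_2)\in\{0,d,\ldots,1\}^{s-1}$ in lexicographic order, with ranks $l=0,1,\ldots$. For each label, give mass $2^{-lq-j}$ to the counter state of rank $l$ with $u_1=jd$, where $0\le j\le q$. Call this measure $\mu_0$. Its mass is at least $3$. The two states with all digits full have total mass $\epsilon\le2\cdot2^{-q^s}$.

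The measure $\mu_0$ is the marginal of a circulation on each of $R_0,\ldots,R_s$. For $R_0$ this is clear. For $R_1$, divide every move equally between the two labels. Within rank $l$, the resets then carry
\[
 2^{-lq}\Bigl(2^{-q}+\sum_{j=0}^q2^{-j}\Bigr)=2\cdot2^{-lq},
\]
which is the mass at $u_1=0$. For $2\le i\le s$, the two ends of a carry have equal mass. Exchange them, and let all other states stay in place.

Let $\deg p\le2r$ and $|p|\le1$ on $B$. The even part of $p(0.8+y/5)$ is a polynomial of degree at most $r$ in $y^2$, bounded by one for $y^2\in[25d^2,1]$. For small $d$, Chebyshev's inequality gives
\[
 |p(0.8)|\le T_r\Bigl(\frac{1+25d^2}{1-25d^2}\Bigr)\le\Bigl(\frac{1+5d}{1-5d}\Bigr)^r\le e^{12rd}.
\]
By the Hahn--Banach theorem, there are positive measures $\nu^\pm$ on $B$, of mass at most $e^{12rd}$, such that $\nu^+$ and $\nu^-+\delta_{0.8}$ have the same moments through degree $2r$. Regard these as measures on $[0,1]^s$ by setting $x_2=\cdots=x_s=1$. Since $12rd\le0.3q^s$, the mass of $\epsilon\nu^+$ is at most one.

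Put $\mu=\mu_0+\epsilon\nu^+$. In $R_0,\ldots,R_s$, let the added mass stay in place. In $R_{s+1}$, send the two full states to $x_1=0.8$, and let the other counter states stay. Transport $\epsilon\nu^+$ onto the sum of $\epsilon\nu^-$ and the restriction of $\mu_0$ to the two full states. The resulting measure on $R_{s+1}$ has first marginal $\mu$ and second marginal $\mu+\epsilon(\delta_{0.8}+\nu^--\nu^+)$.

On the remaining two cliques of each triangle, use the diagonal measures of the second and first marginals, respectively. After normalization, this is a $2r$-consistent family on the sets $K_a(0)$. Its cost is at most $(3\cdot0.3+1)/4<1/2$, and~\eqref{eq:chain} completes the proof.
\end{proof}

\section{Conclusion}
Running intersection is exactly the condition on a clique family that guarantees a convergence rate for the constrained sparse hierarchy. This remains so among problems whose bounds do converge to the minimum. Without running intersection, the order-$r$ bound still controls the local marginal relaxation with constraints loosened by $O(r^{-1/(s+1)})$, and this order is optimal. Slower convergence can occur only when $v(t)$ fails to be Lipschitz at zero.

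Two questions remain open. Theorem~\ref{thm:sharp} uses problems that depend on $r$, so it does not show that the almost-everywhere rate in Corollary~\ref{cor:generic}(b) is sharp for a fixed problem. We also do not know whether convex local sets always give a polynomial rate when there is no strictly feasible point.

\appendix
\section{Auxiliary constructions}
An \emph{arc} is a set $\{(x,\varphi(x)):\alpha\le x\le\beta\}$, where $\varphi$ is a rational function with no pole in $[\alpha,\beta]$. Single points are allowed.

\begin{lemma}\label{lem:arcs}
A finite union $R$ of arcs is a basic closed semialgebraic set. If the arcs have rational data, a description with rational coefficients can be computed.
\end{lemma}
\begin{proof}
Write the distinct functions as $N_e/D_e$ in lowest terms, and put $P_e=D_e(x)y-N_e(x)$. The domains of the arcs belonging to function $e$ form a disjoint union of intervals $[\alpha_i,\beta_i]$. This union is $\{U_e\ge0\}$ for $U_e=-\prod_i(x-\alpha_i)(x-\beta_i)$. The system
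\[
 \prod_eP_e=0,\qquad U_e\prod_{e'\ne e}P_{e'}^2\ge0\quad\text{for all }e
\]
holds on $R$. Any other solution lies on two distinct graphs, so there are only finitely many. Since $R$ is compact, each extra solution lies in an open disc with rational center and radius that misses $R$. Add the inequalities that exclude these discs. For rational data, suitable discs can be found by enumeration and quantifier elimination.
\end{proof}

A two-counter machine has four kinds of instructions: increment a counter; test a counter and decrement it if it is positive; branch to either of two distinct states; and stop. It is deterministic if it has no branching instruction. These machines simulate Turing machines~\cite{minsky}, with branching used for binary guesses.

\begin{lemma}\label{lem:machine}
From a two-counter machine one can compute a finite set $Q$ containing its states, a rational point $\omega_0\in\Omega=Q\times[0,1]$, and a relation $\to$ on $\Omega$ made of finitely many arcs with rational data. The paths from $\omega_0$ correspond to the runs from empty counters, with each test replaced by finitely many deterministic steps.
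\end{lemma}
\begin{proof}
Encode the counters $(a,b)$ by $u=1/N$, where $N=5\cdot2^a3^b$. Thus $\omega_0$ is the initial state with $u=1/5$. A branch keeps $u$, and a stopping state has no successor. Incrementing the counter with prime $p\in\{2,3\}$ sends $u$ to $u/p$.

For a test of this counter, introduce auxiliary states $i\in\Z/p\Z$. Enter state $i=1$ by
\[
 u\mapsto\frac u{1+u^2}=\frac1{N+1/N}.
\]
While $u\le1/2$, apply $u\mapsto u/(1-u)$ and increase $i$ by one. Each such step lowers $1/u$ by one. After exactly $N-1$ steps we have $1/u=1+1/N$ and $i\equiv N\pmod p$. At this point $u\ge5/6$ and $(1-u)/u=1/N$.

The exit rules are defined for $u\in[3/4,1]$. If $i=0$, pass to the successor for a positive counter with value $p(1-u)/u$. Otherwise, pass to the successor for a zero counter with value $(1-u)/u$.
\end{proof}

\end{document}
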